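# Spectral Learning of Sequence Taggers Without a Model of the Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a spectral method for learning continuous weighted finite-state sequence taggers (CWFSTs) when only the conditional law of the tags follows the model. The inputs may come from any unknown non-degenerate distribution, and the tagger may be globally normalized. Our approach extracts the unknown partition function from the kernel of a moment matrix. It recovers every stationary tagger, with no rank assumption, from sequences of length at most $3\ell+1$, where $\ell$ is the depth of a Hankel basis. This length is optimal for the class that the theorem covers. For positive taggers satisfying the rank assumption of Recasens and Quattoni, we obtain a polynomial-time algorithm that converges at the parametric rate on every test input.

## 1 Introduction

A sequence tagger assigns a discrete label to each element of an input sequence. When the inputs are video frames or sensor readings, taggers with latent states are usually specified through the conditional law of the tags, as in hidden-state and latent-dynamic conditional random fields [10, 12]. This avoids modelling the inputs, but the likelihood is not concave and gradient methods can stop at local optima.

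Spectral methods replace likelihood optimization by matrix factorization [1, 2, 5]. Recasens and Quattoni [14] extended them to taggers whose transitions are linear in a vector of input features. Their main theorem recovers an $m$-state CWFST from any rank factorization of a matrix $H_2$ of input statistics, provided that $H_2$ has rank $m$ and the features are linearly independent.

However, that theorem requires the inputs to be generated by the same $m$-state machine. If they have another distribution, the statistics need not factor through the tagger at all. What remains observable is the weight of a tag sequence divided by an unknown partition function of the whole input. This quotient need not have finite Hankel rank.

In this paper we prove a duality theorem that needs neither the generative assumption nor the rank assumption. A matrix of observable moments determines the quotient in lowest terms. Part of the model may cancel in this reduction, so we classify the factors that can cancel and show that what survives determines a tagger.

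Our contributions are the following.

1. We recover every stationary tagger with $m\ge2$ states from conditional data of length at most $3\ell+1\le 3m-2$, without adding states (Theorem 1). The theorem also covers every tagger satisfying the rank assumption of [14], with $\ell=1$.
2. Under that rank assumption and for positive weights, we prove a polynomial sample bound with rate $N^{-1/2}$. It holds for all test inputs and does not depend on the spectral gap of the new moment matrix (Theorem 2).
3. Compared with [14], we use longer sequences and a stronger condition on the features. We show that neither requirement can be dropped (Propositions 1 and 2).

## 2 Models for Discrete Outputs Conditioned on Continuous Inputs

### 2.1 Preliminary: Sequence Taggers over Continuous Sequences

Let $\Sigma$ be a finite set of at least two tags, and let $\Phi=(\phi_1,\dots,\phi_k):\mathcal X\to\mathbb R^k$ be a bounded feature map. A CWFST with $m$ states [14] is a tuple $A=\langle\Phi,\alpha,\beta,O_l^\sigma\rangle$ with $\alpha,\beta\in\mathbb R^m$ and $O_l^\sigma\in\mathbb R^{m\times m}$. For $u\in\mathbb R^k$ put

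$$A(u,\sigma)=\sum_l u(l)O_l^\sigma,\qquad \bar A(u)=\sum_\sigma A(u,\sigma),\qquad \bar O_l=\sum_\sigma O_l^\sigma .$$

For $v=(v_1,\dots,v_n)\in(\mathbb R^k)^n$ and $y\in\Sigma^n$, let $A_n(v,y)=A(v_1,y_1)\cdots A(v_n,y_n)$. The forward function, backward function, weight and partition function are

$$L_n=\alpha^\top A_n,\qquad R_n=A_n\beta,\qquad f_n=\alpha^\top A_n\beta,\qquad Z_n(v)=\sum_y f_n(v,y).$$

They are multilinear in $v_1,\dots,v_n$. To evaluate them at $x\in\mathcal X^n$ we substitute $v_t=\Phi(x_t)$. For a multilinear function $p$, we write $[p]_i$ for its matrix of coefficients, with the first $i$ positions indexing the rows.

A tagger is *minimal* if its forward vectors of all lengths span $\mathbb R^m$, and so do its backward vectors. Every tagger has a minimal form with the same weights, whose number of states is the Hankel rank [4]. For $\ell\ge1$, we say that $A$ has *depth at most $\ell$* if the values of $L_\ell$ span $\mathbb R^m$ and so do those of $R_\ell$. Equivalently, $H=[f_{2\ell}]_\ell$ has rank $m$.

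In that case, let $H(u,\sigma)$ be the matrix obtained from $f_{2\ell+1}$ by fixing the middle position to $(u,\sigma)$, and let $\mathbf f$ be the coefficient vector of $f_\ell$. The classical spectral formula [1, 13] is

$$f_n(v,y)=\mathbf f^\top H^+H(v_1,y_1)H^+\cdots H(v_n,y_n)H^+\mathbf f. \tag{1}$$

### 2.2 Conditional Taggers

We assume that $f_n(x,y)\ge0$ and $Z_n(x)>0$ for all $n\ge 1$ and $x\in\mathcal X^n$. An example $(X,Y)$ of length $n$ consists of an input $X$ drawn from an unknown law $\mathcal D_n$ and tags drawn from

$$\mathbb P_A[y\mid x]=f_n(x,y)/Z_n(x). \tag{2}$$

The laws $\mathcal D_n$ need not be related to each other or to $A$.

Let $\Psi_n(v)$ be the vector of all monomials of degree two in each $v_t$. We call $\mathcal D_n$ *rich* if $\mathbb E[\Psi_n(X)\Psi_n(X)^\top]$ is invertible. This is the quadratic counterpart of the condition in [14] that the matrix $C$ of second moments of the features be invertible.

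We call $A$ *paddable* if there are $\xi,\zeta\in\mathbb R^k$ with

$$\alpha^\top\bar A(\xi)=\alpha^\top,\qquad \bar A(\zeta)\beta=\beta. \tag{3}$$

The learner does not know these vectors, and they need not be features of actual inputs. By *padding* the first position we mean setting its input to $\xi$ and summing over its tag. The last position is padded in the same way with $\zeta$. Either operation turns $f_{n+1}$ into $f_n$, for every $n\ge0$. For minimal taggers this property is equivalent to (3), so minimization preserves paddability.

For a paddable tagger, the spans of the values of $L_0,L_1,\dots$ are nested. Each determines the next, so they grow strictly until they stabilize. The same holds for the $R_n$. Hence a minimal paddable tagger has depth at most $\max(1,m-1)$.

### 2.3 Some Examples

**Stationary taggers.** Suppose that the features are linearly independent and integrable for a measure $\mu$, and that the $f_n$ are the densities of the windows of a stationary process. Then the minimal form of $A$ is paddable, with $\xi=\zeta=\int\Phi\,d\mu$. This is the setting of [14] without any rank assumption. Model (2) includes every reweighting of its inputs.

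**Full-rank taggers.** Put $H_2=[Z_2]_1$, so that $H_2(l,l')=\alpha^\top\bar O_l\bar O_{l'}\beta$. In the stationary setting this is the matrix of [14], up to invertible Gram matrices on both sides. If it has rank $m$, then the vectors $\alpha^\top\bar O_l$ span $\mathbb R^m$, and so do the vectors $\bar O_l\beta$. Thus $A$ is paddable and has depth one, whether or not it is stationary.

**Radial basis features.** Let $\phi_l(a)\propto\exp(-\|a-c_l\|^2/\tau)$ on $\mathbb R^d$, as in the Euclidean experiments of [14]. Suppose that the sums $c_l+c_{l'}$, $l\le l'$, are distinct. Up to a common positive factor, the entries of $\Psi_n(x)$ are multiples of distinct exponentials. A nontrivial combination of them is a nonzero analytic function, so its zero set is null. Therefore every $\mathcal D_n$ with a density is rich.

## 3 Spectral Learning of Conditional CWFSTs

We first define the expectation matrices and identify their kernels. We then prove the duality theorem, and finally turn it into an algorithm for finite samples.

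### 3.1 Duality and Minimal CWFSTs

Let $\mathcal M_n$ be the space of families $p=(p(\cdot,y))_{y\in\Sigma^n}$ of multilinear forms in $v_1,\dots,v_n$, and put $\bar p=\sum_y p(\cdot,y)$. Our observable statistic is the linear map on $\mathcal M_n$ given by

$$(K_np)(y)=\mathbb E\Big[\Psi_n(X)\big(p(X,y)-\mathbf 1\{Y=y\}\,\bar p(X)\big)\Big]. \tag{4}$$

Its entries are expectations of products of features and tag indicators.

For scalar or vector functions $p$ and $q\ne0$ of $(v,y)$ that are polynomial in $v$, write $p\parallel q$ if $p=r(v)q$ for some rational function $r$, possibly zero. This says that certain $2\times2$ minors vanish, so for fixed $q$ it is a linear condition on $p$.

Let $g_n$ be the greatest common divisor of the forms $f_n(\cdot,y)$, $y\in\Sigma^n$, and put $h_n=f_n/g_n$. Factors of a multilinear form are homogeneous in each $v_t$. Hence $g_n$ is multilinear in the positions of some set $I_n$, and $h_n$ is multilinear in the others. We call the positions in $I_n$ *irrelevant* and the others *relevant*.

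A position $t$ is irrelevant exactly when $f_n/Z_n$ does not depend on $v_t$. One direction is immediate. For the other, clearing denominators gives a coprime family that is free of $v_t$ and proportional to $h_n$. Two proportional coprime families differ by a constant, so $h_n$ is free of $v_t$. Irrelevance of $t$ is therefore the identity

$$f_n(v,y)Z_n(v')=f_n(v',y)Z_n(v)\quad\text{whenever $v,v'$ differ only at $t$}. \tag{5}$$

**Lemma 1.** *If $\mathcal D_n$ is rich, then*

$$\ker K_n=\{p\in\mathcal M_n:p\parallel f_n\}=\{g\,h_n: g\text{ multilinear in }(v_t)_{t\in I_n}\}.$$

*Proof.* The form $e_y=p(\cdot,y)Z_n-f_n(\cdot,y)\bar p$ has degree two in each $v_t$. Conditioning on $X$ gives $(K_np)(y)=\mathbb E[\Psi_n(X)e_y(X)/Z_n(X)]$. Taking the inner product with the coefficient vector of $e_y$ gives

$$\langle e_y,(K_np)(y)\rangle=\mathbb E\big[e_y(X)^2/Z_n(X)\big]. \tag{6}$$

Since $Z_n(X)>0$ and $\mathcal D_n$ is rich, $K_np=0$ if and only if every $e_y$ is zero. This is equivalent to $p\parallel f_n$.

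In that case $p(\cdot,y)\bar h_n=h_n(\cdot,y)\bar p$ for all $y$. By coprimality $\bar h_n$ divides $\bar p$, so $p=gh_n$ for a polynomial $g$. Comparing degrees shows that $g$ has the stated form. The reverse inclusion is clear. □

Thus $K_n$ determines $I_n$, and it determines $h_n$ up to a scalar. Take any nonzero kernel element and test (5) on it to find $I_n$. Then fix its irrelevant inputs to coordinate vectors at which it is nonzero.

The factor $g_n$ is not observable. The next lemma controls how it varies with $n$.

**Lemma 2.** *Let $A$ be paddable, with $m$ states and depth at most $\ell$. One of the following holds.*

*(i) No position is relevant at any length. There is then a weighted automaton over $\Sigma$, with at most $m$ states and operators $Q^\sigma$, with the following property. For every nonzero linear form $\lambda$, the tagger with transitions $\lambda(u)Q^\sigma$ is paddable, has depth at most $\ell$, and has the same quotients $f_n/Z_n$ as $A$.*

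*(ii) There are integers $d,d'\ge0$ with $d+d'=2\ell$, and forms $g^L,g^R$, such that for every $n\ge3\ell$,*

$$g_n(v)\ \propto\ g^L(v_1,\dots,v_d)\,g^R(v_{n-d'+1},\dots,v_n).$$

*Proof.* Identity (5) is preserved when an end position other than $t$ is padded. Consequently, for all $i,j\ge0$,

$$t\text{ relevant at length }n\ \Longrightarrow\ t+i\text{ relevant at length }n+i+j. \tag{7}$$

Suppose first that no position is relevant at length $2\ell+1$. By (7), the same holds at lengths $\ell$ and $2\ell$. Each of $\mathbf f$, $H$ and $H(u,\sigma)$ in (1) is then the Kronecker product of an input part and a tag part. Products and pseudoinverses respect this structure. Hence $f_n(v,y)=Z_n(v)q_n(y)$ for all $n\ge1$, where $q_n$ is a probability vector. Put $q_0=1$.

Padding shows that summing $q_{n+1}$ over its first or last tag gives $q_n$. For $i,j\ge\ell$,

$$m=\operatorname{rank}[f_{i+j}]_i=\operatorname{rank}[Z_{i+j}]_i\cdot\operatorname{rank}[q_{i+j}]_i .$$

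Both factors are nondecreasing in $i$ and $j$, so both are constant. Hankel rows and columns of $q$ indexed by shorter words are sums of those indexed by longer words. The Hankel rank of $q$ therefore equals $\operatorname{rank}[q_{2\ell}]_\ell\le m$. A minimal automaton for $q$ satisfies (i), and any $\xi=\zeta$ with $\lambda(\xi)=1$ serves as a padding vector.

Suppose instead that position $d+1$ is relevant at length $2\ell+1$, and put $d'=2\ell-d$. Let $g^L$ be the greatest common divisor of all coordinates of all $L_d(\cdot,y)$. Define $g^R$ from $R_{d'}$ in the same way. Fix $n\ge3\ell$. Then $g^Lg^R$ divides $g_n$, and by (7) the positions $d+1,\dots,n-d'$ are relevant.

Padding the last $d'$ positions of $f_n=g_nh_n$ gives

$$L_d\,R_{n-2\ell}=f_{n-d'}=g'h',$$

where $g'$ is $g_n$ with $\zeta$ substituted at those positions. Since $f_{n-d'}\ne0$, the form $g'$ is nonzero. It is multilinear in exactly the positions of $I_n\cap[1,d]$.

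The values of $R_{n-2\ell}$ span $\mathbb R^m$, because $n-2\ell\ge\ell$. So $g'$ divides every coordinate of $L_d$, and hence divides $g^L$. Thus $g^L$ involves every position of $I_n\cap[1,d]$. By symmetry, $g^R$ involves all remaining positions of $I_n$. Comparing degrees gives (ii). □

We can now construct a tagger from the statistics. Put $T=3\ell$.

1. Draw a standard Gaussian linear form $\lambda$. For $n=T,T+1$, obtain $p_n\propto h_n\prod_{t\in I_n}\lambda(v_t)$ from $\ker K_n$.
2. Encode relevance at each length by a binary word, with 1 for a relevant position. Choose $i\in[\ell,2\ell]$ such that deleting letter $i+1$ from the word for $T+1$ gives the word for $T$. Put $j=T-i$.
3. Let $H=[p_T]_i$. Let $H_l^\sigma$ be the matrix obtained from $p_{T+1}$ by fixing position $i+1$ to the $l$-th coordinate vector and the tag $\sigma$. For a rank factorization $H=FB$, set
$$\hat O_l^\sigma=F^+H_l^\sigma B^+. \tag{8}$$
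4. Regard $F$ and $B$ as vector-valued multilinear functions of $i$ and $j$ positions. Draw standard Gaussian vectors from the following subspaces, in this order:
$$\hat\beta\in\mathcal B=\{b:\hat A_jb\parallel B\},$$
$$\hat\alpha\in\mathcal A(\hat\beta)=\{a:\ a^\top\hat A_i\parallel F,\ \ a^\top\hat A_n\hat\beta\in\ker K_n\text{ for }1\le n<T\}.$$

These steps use $(k|\Sigma|)^{O(\ell)}$ arithmetic operations.

**Theorem 1.** *Let $A$ be paddable, with $m$ states and depth at most $\ell$. Let $\mathcal D_1,\dots,\mathcal D_{3\ell+1}$ be arbitrary rich distributions. Then step 2 has a solution. For any such solution and any rank factorization, $\hat A=\langle\Phi,\hat\alpha,\hat\beta,\hat O_l^\sigma\rangle$ has at most $m$ states and satisfies*

$$\hat f_nZ_n=f_n\hat Z_n\qquad\text{for all }n\ge1.$$

*For each input $x$ of any length $n$, almost surely $\hat Z_n(x)\ne0$ and $\mathbb P_{\hat A}[\,\cdot\mid x]=\mathbb P_A[\,\cdot\mid x]$.*

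*Proof.* We first find nonzero multilinear functions $\tilde L\parallel L_i$ and $\tilde R\parallel R_j$ such that

$$p_T\propto\tilde L\tilde R,\qquad p_{T+1}\propto\tilde L\,A(v_{i+1},y_{i+1})\,\tilde R. \tag{9}$$

In case (i) of Lemma 2, replace $A$ by the tagger with transitions $\lambda(u)Q^\sigma$. Its partition function is almost surely nonzero at any given $x$, since $Z_1>0$ on $\mathcal X$ implies that $\Phi$ never vanishes. Every $i$ is admissible, and (9) holds with $\tilde L=L_i$ and $\tilde R=R_j$.

In case (ii), the two relevance words are $w1^rw'$ and $w1^{r+1}w'$. Here $w$ is empty or ends in 0, $w'$ is empty or begins with 0, $|w|\le d$ and $|w'|\le d'$. The choice $i=\max(d,\ell)$ is admissible. Conversely, an admissible deletion must remove a 1. It must remove it from the displayed run, since the other runs already have equal lengths.

Hence, for any admissible $i$, the form $g^L$ involves only the first $i$ positions and $g^R$ only the last $j$. Now $g^L$ divides $f_T=L_iR_j$, and the values of $R_j$ span $\mathbb R^m$. So $g^L$ divides $L_i$, and likewise $g^R$ divides $R_j$. Replacing these factors by the corresponding products of $\lambda$ gives $\tilde L$ and $\tilde R$. Lemma 2 at lengths $T$ and $T+1$ gives (9).

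The coordinates of $L_i$ are linearly independent functions, and multiplication by a nonzero rational function preserves independence. So the coefficient matrix of $\tilde L$ has full column rank. Similarly, that of $\tilde R$ has full row rank. Every rank factorization of $H$ therefore has $F=\tilde LM$ and $B\propto M^{-1}\tilde R$ for an invertible $M$. Then (8) gives

$$\hat O_l^\sigma=\theta M^{-1}O_l^\sigma M,\qquad\theta\ne0. \tag{10}$$

A change of basis and a common scaling of the operators do not affect the remaining claims, so assume $\hat O_l^\sigma=O_l^\sigma$.

We have $\beta\in\mathcal B$. We claim that $\alpha\in\mathcal A(b)$ for every $b\in\mathcal B$. Certainly $L_i\parallel F$. Moreover, $A_jb\parallel R_j$ implies that $p=L_Tb$ satisfies $pZ_T=f_T\bar p$. Padding the first $T-n$ positions of this identity gives $L_nb\parallel f_n$. The claim follows from Lemma 1.

For $n<T$, we have $\hat f_n\parallel f_n$ by step 4. For $n\ge T$,

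$$\hat f_n=(\hat\alpha^\top A_i)\,A_{n-T}\,(A_j\hat\beta)\ \parallel\ L_i\,A_{n-T}\,R_j=f_n .$$

This proves the identity at all lengths.

Finally, fix $x$ and let $G=\bar A(\Phi(x_1))\cdots\bar A(\Phi(x_n))$. The functional $b\mapsto\alpha^\top Gb$ is nonzero at $\beta\in\mathcal B$, so it is almost surely nonzero at $\hat\beta$. The functional $a\mapsto a^\top G\hat\beta$ is then nonzero at $\alpha\in\mathcal A(\hat\beta)$, so it is almost surely nonzero at $\hat\alpha$. □

When nothing cancels, the conditional law identifies the parameters themselves.

**Corollary 1.** *Suppose in addition that every position is relevant at length $3\ell$. Then $K_{3\ell}$ and $K_{3\ell+1}$ determine $A$ up to a change of basis, a common scaling of the operators, and scalings of $\alpha$ and $\beta$.*

*Proof.* The operators are given by (10). By Lemma 1, $\ker K_T=\mathbb Rf_T$. If $b\in\mathcal B$, then $L_Tb\in\ker K_T$, so $L_T(b-c\beta)=0$ for some $c$. Hence $b=c\beta$. Symmetrically, $a^\top A_i\parallel F$ forces $a\in\mathbb R\alpha$. □

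### 3.2 Spectral Algorithm

We now treat finite samples under the rank assumption of [14]. Let $m\ge2$ and $\eta,s,\kappa\in(0,1]$, and assume the following.

- The features and the entries of the $O_l^\sigma$ lie in $[-1,1]$.
- For every $a\in\mathcal X$, the matrices $A(\Phi(a),\sigma)$ are nonnegative, and the entries of $\bar A(\Phi(a))$, $\alpha$ and $\beta$ lie in $[\eta,1]$.
- The $m$-th singular value of $H_2$ is at least $s$.
- For $T=3,4$, we have $\mathbb E[\Psi_T(X)\Psi_T(X)^\top]\succeq\kappa I$, and we are given $N$ independent examples of length $T$.

Only the second tag of each example is used. Let $K'_T$ be defined as in (4) for families $(p^\sigma)_{\sigma\in\Sigma}$, with the indicator $\mathbf 1\{Y_2=\sigma\}$. Norms of forms are Euclidean norms of their coefficients. For $\delta\in(0,1)$, put

$$W=\frac{2k|\Sigma|}{\eta s\kappa},\qquad \epsilon=\sqrt{\frac{\log(W/\delta)}{N}}.$$

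The algorithm uses an absolute constant $c_0$.

1. For $T=3,4$, find a unit vector $\hat p_T$ minimizing $\|\hat K'_Tp\|$, where $\hat K'_T$ is the empirical estimate. Put $\hat z_T=\sum_\sigma\hat p_T^\sigma$.
2. Let $\hat\pi_\sigma\hat z_3$ be the orthogonal projection of $\hat p_3^\sigma$ on $\hat z_3$, and let $\hat\gamma=\max_\sigma\|\hat p_3^\sigma-\hat\pi_\sigma\hat z_3\|$. If $\hat\gamma\le W^{c_0}\epsilon$, return $\hat{\mathbb P}[y\mid x]=\prod_t\hat\pi_{y_t}$.
3. Otherwise, let $U\Lambda V^\top$ be the rank-$m$ truncated SVD of $\hat H=[\hat z_3]_1$. Let $\hat H_l^\sigma$ be the $k\times k^2$ slice of $\hat p_4^\sigma$ at the $l$-th coordinate of $v_2$. Set $\hat O_l^\sigma=U^\top\hat H_l^\sigma V\Lambda^{-1}$ and $\hat O_l=\sum_\sigma\hat O_l^\sigma$.
4. Solve $\hat\alpha^\top\hat O_l=U(l,\cdot)$ and $\hat O_l\hat O_{l'}\hat\beta=(\Lambda V^\top)(\cdot,ll')$ by least squares over all $l,l'$. Return $\hat{\mathbb P}=\mathbb P_{\hat A}$.

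The cost is linear in $N$ and polynomial in $k$ and $|\Sigma|$. As usual for spectral methods, the estimate may have negative entries.

The difficulty in the analysis is that the spectral gap of $K'_T$ can be arbitrarily small. We will show that this happens only when errors in the partition function have a correspondingly small effect on the tags.

Below, $a\lesssim b$ and $a=O(b)$ mean $\|a\|\le W^cb$ for an absolute constant $c$. Note that $m\le k$. For polynomials of bounded degree in $k^{O(1)}$ variables, the coefficient norm and the supremum over the cube with sides $[-1,1]$ agree up to such factors. For vector-valued polynomials $p,q$ of bounded degree we also have

$$\sup\|p\|\cdot\sup\|q\|\lesssim\sup\big(\|p\|\,\|q\|\big). \tag{11}$$

To see this, restrict to the segment joining two maximizers and apply unit functionals attaining the two norms. This reduces (11) to scalar polynomials in one variable, where it follows by compactness.

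Let $\bar L$ have rows $\alpha^\top\bar O_l$. Let $\bar R_1$ and $\bar R_2$ have columns $\bar O_l\beta$ and $\bar O_l\bar O_{l'}\beta$, respectively. Since $H_2=\bar L\bar R_1$, both factors have pseudoinverses of norm $O(1)$. We may therefore take $\xi,\zeta=O(1)$. Padding then gives $\bar R_2^+=O(1)$ and $\|Z_T\|\gtrsim1$ for $T=3,4$.

The next lemma is a quantitative form of the statement that $Z_T$ is prime.

**Lemma 3.** *Let $T\in\{3,4\}$ and $Z=Z_T$. For all multilinear forms $g,z,p$ in $v_1,\dots,v_T$,*

$$\operatorname{dist}(g,\mathbb RZ)\cdot\operatorname{dist}(z,\mathbb RZ)\lesssim\|gz-pZ\|.$$

*Proof.* Let $g^{(t)}(v_{t+1},\dots,v_T)\in\mathbb R^{k^t}$ be the vector of coefficients of $g$ in its first $t$ positions, and similarly for $z$ and $Z$. Put $w_t(g)=\sup\|g^{(t)}\wedge Z^{(t)}\|$.

Substitute $v_1=\Omega Z^{(1)}$, where $\Omega$ is a variable skew-symmetric matrix. Then $Z$ becomes zero. The form $g$ becomes $g^{(1)\top}\Omega Z^{(1)}$, whose coefficients in $\Omega$ are the coordinates of $g^{(1)}\wedge Z^{(1)}$. The same holds for $z$. By (11),

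$$w_1(g)\,w_1(z)\lesssim\|gz-pZ\|.$$

Since $w_T(g)=\|Z\|\operatorname{dist}(g,\mathbb RZ)$, it remains to prove $w_t(g)\lesssim w_{t-1}(g)$ for $2\le t\le T$.

Fix $v_{t+1},\dots,v_T$ in the cube, and regard $G=g^{(t)}$ and $M=Z^{(t)}$ as matrices acting on $u=v_t$. We claim that

$$\|{\textstyle\bigwedge^2}M\|\cdot\|g^{(t)}\wedge Z^{(t)}\|\lesssim w_{t-1}(g), \tag{12}$$

where $\bigwedge^2M$ lists the $2\times2$ minors of $M$. We may assume $M\ne0$. Choose orthonormal bases in which $M$ is diagonal, with entries $s_1\ge s_2\ge\cdots\ge0$. Subtract a multiple of $M$ from $G$ so that $G_{11}=0$, which changes neither side of (12).

For $i\ge2$, coordinate $(1,i)$ of $Mu\wedge Gu$ is

$$s_1u_1\sum_jG_{ij}u_j-s_iu_i\sum_{j\ge2}G_{1j}u_j,$$

with the second term absent if $i>k$. The two terms share no monomial. Hence $s_1|G_{ij}|\lesssim w_{t-1}(g)$ for $i\ge2$, and the case $i=2$ also gives $s_2|G_{1j}|\lesssim w_{t-1}(g)$. Thus $s_2\|G\|\lesssim w_{t-1}(g)$. As $M=O(1)$, this proves (12).

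At $v_{t+1}=\dots=v_T=\zeta$, contracting the first $t-2$ positions of $M$ with $\xi$ gives $H_2$. Its second singular value is at least $s$, so $\sup\|\bigwedge^2M\|\gtrsim1$. Applying (11) to (12) finishes the proof. □

**Theorem 2.** *There are absolute constants $c_0,c_1$ such that, with probability at least $1-\delta$,*

$$\sum_{y\in\Sigma^n}\big|\hat{\mathbb P}[y\mid x]-\mathbb P_A[y\mid x]\big|\ \le\ W^{c_1}n^2\sqrt{\frac{\log(W/\delta)}{N}}$$

*simultaneously for every $n$ for which the right side is at most one and every $x\in\mathcal X^n$.*

*Proof.* By Hoeffding's inequality and a union bound, $\hat K'_T-K'_T=O(\epsilon)$ for both lengths with probability at least $1-\delta$. We work on this event. By the choice of $c_1$, we may assume that $n^2\epsilon$ is smaller than any fixed power of $1/W$ that we need.

*Estimating the forms.* Fix $T$ and omit it from the notation. Let $f^\sigma$ be the sum of $f_T(\cdot,y)$ over all $y$ with $y_2=\sigma$. The family $(f^\sigma)$ lies in $\ker K'$, so $K'\hat p=O(\epsilon)$. Identity (6) holds for $K'$ by the same proof. Together with the bounds $\kappa$ and $Z(X)\lesssim1$, it gives

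$$\hat p^\sigma Z-f^\sigma\hat z=O(\epsilon). \tag{13}$$

By (11), $1=\|\hat p\|\lesssim\|\hat z\|+\epsilon$. Hence $\|\hat z\|\gtrsim1$.

Let $\pi_\sigma\bar O$ be the orthogonal projection of the tuple $O^\sigma=(O_l^\sigma)_l$ on $\bar O=(\bar O_l)_l$. Put

$$D^\sigma=O^\sigma-\pi_\sigma\bar O,\qquad\gamma=\max_\sigma\|D^\sigma\|,\qquad d^\sigma=f^\sigma-\pi_\sigma Z,\qquad\hat d^\sigma=\hat p^\sigma-\pi_\sigma\hat z.$$

For any real $c$, the slices of $f^\sigma-cZ$ are $\bar L(O_l^\sigma-c\bar O_l)\bar R_{T-2}$. Hence

$$\|O^\sigma-c\bar O\|\lesssim\|f^\sigma-cZ\|\lesssim\|O^\sigma-c\bar O\|. \tag{14}$$

By (13), $\hat d^\sigma Z=d^\sigma\hat z+O(\epsilon)$. With (11) and (14), this gives $\hat\gamma\lesssim\gamma+\epsilon$.

*A path representation.* Fix $x$. Let $\mu$ be the law on state paths $\omega=(\omega_0,\dots,\omega_n)$ proportional to

$$\alpha(\omega_0)\prod_t\bar A(\Phi(x_t))(\omega_{t-1},\omega_t)\,\beta(\omega_n).$$

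Then $\mathbb P_A[\,\cdot\mid x]=\sum_\omega\mu(\omega)\nu_\omega$, where $\nu_\omega$ is the product over $t$ of the probability vectors

$$\nu_{\omega,t}(\sigma)=\frac{A(\Phi(x_t),\sigma)(\omega_{t-1},\omega_t)}{\bar A(\Phi(x_t))(\omega_{t-1},\omega_t)}=\pi_\sigma+O(\gamma). \tag{15}$$

*The algorithm stops at step 2.* At $T=3$, (13) gives

$$(f^\sigma-\hat\pi_\sigma Z)\hat z=(\hat p^\sigma-\hat\pi_\sigma\hat z)Z+O(\epsilon).$$

By (11) and (14), $O^\sigma-\hat\pi_\sigma\bar O=O(W^{c_0}\epsilon)$. So every $\nu_{\omega,t}$ is within $\epsilon'=O(W^{c_0}\epsilon)$ of $\hat\pi$ in $\ell_1$. The total error is at most $(1+\epsilon')^n-1\le2n\epsilon'$, as required.

*The algorithm continues.* Now $\gamma>0$, and $\rho=\epsilon/\gamma$ can be made smaller than any fixed power of $1/W$ by the choice of $c_0$. Lemma 3, (13) and (14) give

$$\hat z_T=\theta_TZ_T+O(\rho),\qquad 1\lesssim|\theta_T|\lesssim1.$$

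Moreover, $(\hat d^\sigma-\theta_Td^\sigma)Z=d^\sigma(\hat z-\theta_TZ)+O(\epsilon)=O(\epsilon)$. By (11), we obtain the sharper estimate

$$\hat d^\sigma=\theta_Td^\sigma+O(\epsilon).$$

Put $M=U^\top\bar L$, $M'=\bar R_2V$ and $\theta=\theta_4/\theta_3$. Since $\hat H=\theta_3\bar L\bar R_2+O(\rho)$, Weyl's inequality gives $\Lambda^{-1}=O(1)$. Also $\Lambda=\theta_3MM'+O(\rho)$, so $M$ and $M'$ have inverses of norm $O(1)$. Substituting into step 3 and using $\gamma\rho=\epsilon$ yields

$$\theta^{-1}M^{-1}\hat O_lM=\bar O_l+O(\rho),\qquad\theta^{-1}M^{-1}(\hat O_l^\sigma-\pi_\sigma\hat O_l)M=D_l^\sigma+O(\epsilon). \tag{16}$$

The right sides of the systems in step 4 are

$$U=\hat HV\Lambda^{-1}=\bar LM^{-1}+O(\rho),\qquad \Lambda V^\top=U^\top\hat H=\theta_3M\bar R_2+O(\rho).$$

The maps $a\mapsto(a^\top\bar O_l)_l$ and $b\mapsto(\bar O_l\bar O_{l'}b)_{l,l'}$ have left inverses of norm $O(1)$, because their values determine $a^\top\bar R_1$ and $\bar Lb$ through linear maps of norm $O(1)$. Least squares therefore gives

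$$\theta\,\hat\alpha^\top M=\alpha^\top+O(\rho),\qquad\theta^2\theta_3^{-1}M^{-1}\hat\beta=\beta+O(\rho). \tag{17}$$

Changes of basis and nonzero scalings leave $\mathbb P_{\hat A}$ unchanged, so normalize $\hat A$ as in (16) and (17). Its boundary vectors and summed transition matrices are positive, with entrywise relative error $O(\rho)$. Its path law $\hat\mu$ is thus a probability law whose ratio to $\mu$ lies in $e^{\pm O(n\rho)}$. This gives $\|\hat\mu-\mu\|_1\lesssim n\rho$.

By (16), the vectors (15) for $\hat A$ differ from those for $A$ by $O(\epsilon+\gamma\rho)=O(\epsilon)$. Hence $\|\hat\nu_\omega-\nu_\omega\|_1\lesssim n\epsilon$. By (15), $\|\nu_\omega-\nu_{\omega^*}\|_1\lesssim n\gamma$ for any fixed path $\omega^*$. Therefore

$$\hat{\mathbb P}[\,\cdot\mid x]-\mathbb P_A[\,\cdot\mid x]=\sum_\omega\hat\mu(\omega)(\hat\nu_\omega-\nu_\omega)+\sum_\omega\big(\hat\mu(\omega)-\mu(\omega)\big)(\nu_\omega-\nu_{\omega^*})$$

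has $\ell_1$ norm $O(n\epsilon+n^2\rho\gamma)=O(n^2\epsilon)$. □

The exponent of $N$ is optimal. Indeed, the class contains the taggers with $O_l^\sigma=\pi_\sigma\bar O_l$, and learning them amounts to estimating the probability vector $\pi$.

## 4 Related Work

The closest work is that of Recasens and Quattoni [14], from which we take the model and the formulation of learning as a duality. Its generative assumption is shared by spectral methods for hidden Markov models [5], including those with nonparametric emissions [7] and those that use longer windows to weaken the rank assumption [6]. With joint statistics, windows of length $2\ell+1$ suffice by (1). Formula (8) is the usual one. The new steps are obtaining matrices to which it applies and recovering boundary vectors after cancellation.

Several earlier methods do not require the model to generate its inputs. Balle, Quattoni and Carreras [2] learn conditional transducers over discrete alphabets, and Boots, Siddiqi and Gordon [3] learn controlled dynamical systems. Those models are locally normalized, so there is no partition function to find. Rabusseau, Li and Precup [13] learn weighted automata over continuous inputs from sequences of lengths $\ell$, $2\ell$ and $2\ell+1$. They observe the unnormalized values of the automaton, possibly with noise. Sedghi and Anandkumar [15] use score functions of the input distribution to train recurrent networks. Quattoni et al. [11] give a convex relaxation for discriminative training of latent-state taggers. We know of no earlier polynomial recovery guarantee for globally normalized latent-state taggers with an unknown input distribution.

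Some of our tools come from other areas. Multiplying through by the denominator of a rational model goes back to Levy [9], and (4) uses the monomials $\Psi_n$ as instrumental variables. Kaltofen and Trager [8] separate the numerator and denominator of a rational function from exact evaluations at chosen points, whereas we observe random tags at inputs that we do not choose. Inequality (11) is an elementary form of the classical bounds on norms of products of polynomials. The comparison of operators through the basis $U^\top\bar L$ follows [5].

## 5 Lower Bounds

We first show that giving up the input model increases the required length from $2\ell+1$ to exactly $3\ell+1$.

**Proposition 1.** *For every $\ell\ge1$, there are two paddable taggers of depth at most $\ell$, on an input space admitting rich distributions, whose conditional laws agree at all lengths up to $3\ell$ and differ at length $3\ell+1$. For $\ell=1$, both have three states and $\operatorname{rank}H_2=3$.*

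*Proof.* Let $\Sigma=\{1,-1\}$, $\mathcal X=[-\tau,\tau]^2$ and $\Phi(a)=(1,a_1,a_2)$. The uniform distributions are rich. Put $c=(1,\tau,\tau)^\top$ and $w=\tau(\tau,-2,1)^\top$. For $\Delta=I$ and for $\Delta=\operatorname{diag}(1,2,3)^{-1/2}$, define

$$\alpha=\beta=\Delta^{-3}c,\qquad A(u,\sigma)=\tfrac12\,\Delta\big(\operatorname{diag}(u)+\sigma\,u(1)\,ww^\top\big)\Delta .$$

As $\tau\to0$, the boundary vectors tend to $e_1$ and the transitions on $\mathcal X$ tend to $\frac12e_1e_1^\top$. After a rotation taking $e_1$ to $(1,1,1)^\top/\sqrt3$, all their entries are positive for small $\tau$. The matrix $H_2$ is diagonal and invertible, so both taggers are paddable and have depth one.

For both choices of $\Delta$ we have $c^\top\Delta^{-2}w=0$. Hence the weights do not depend on the first or last tag, and the tags are uniform at lengths one and two. In $f_3$ all powers of $\Delta$ cancel, so the taggers also agree at length three.

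At length four,

$$Z_4=\sum_{l=1}^3c(l)^2\Delta_{ll}^2\prod_{t=1}^4v_t(l).$$

This form has rank three across every bipartition of its positions, so it is irreducible. The two choices of $\Delta$ give non-proportional forms. The numerator $\sum_yy_2f_4(v,y)$ of the conditional mean of $Y_2$ is nonzero and divisible by $v_2(1)$, so it is coprime to $Z_4$. The two conditional means therefore have different reduced denominators, and they differ on $\mathcal X^4$.

For general $\ell$, interleave $\ell$ copies. The state space is $(\mathbb R^3)^{\otimes\ell}$ and the boundary vectors are $\alpha^{\otimes\ell}$ and $\beta^{\otimes\ell}$. Each transition applies $A(u,\sigma)$ to the first factor and then permutes the factors cyclically. The padding vectors are unchanged. The matrix $[Z_{2\ell}]_\ell=H_2^{\otimes\ell}$ has rank $3^\ell$, so the depth is at most $\ell$.

The conditional law is a product over the residue classes of positions modulo $\ell$. Up to length $3\ell$, every class has at most three positions. At length $3\ell+1$, one class has four. □

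Next we show that both hypotheses of Theorem 1 are needed for a length bound that is linear in the number of states.

**Proposition 2.** *For every $q\ge2$, there are two taggers with $2q+1$ states whose conditional laws first differ at length $q(q+1)$. They can be chosen paddable and with linearly independent features. Alternatively, they can be chosen so that every input distribution is rich.*

*Proof.* Take two inputs $a$ and $\#$, with indicator features, and tags $0$ and $1$. The states form two directed cycles of lengths $q$ and $q+1$, each with one initial state of weight one. Input $a$ advances along a cycle, emitting 0 on the first and 1 on the second. Input $\#$ leaves the state unchanged and emits 0. All these transitions have weight one, so $\Phi(\#)$ is a padding vector.

Choose the final weights so that, after $n$ occurrences of $a$, the first cycle contributes $1+\theta\mathbf 1\{q\mid n\}$ and the second contributes $\mathbf 1\{q+1\mid n\}$. The conditional laws for $\theta=0$ and $\theta=1$ differ exactly when $n$ is a positive multiple of $q(q+1)$. Removing the input $\#$ leaves a single constant feature, for which richness is automatic. □

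## 6 Conclusions

The duality between CWFSTs and rank factorizations survives when the inputs are not generated by the model. For paddable taggers and rich inputs, the kernels of moment matrices supply the Hankel blocks, and the optimal sequence length is $3\ell+1$. In the positive full-rank case, this gives a polynomial-time estimator with a uniform parametric rate that needs one tag per example.

Two limitations remain. The method needs short examples that follow (2), and its cost is exponential in their length. Windows of long sequences qualify when the whole process is stationary and generated by the tagger, but not under an arbitrary input law. Also, our finite-sample bound covers only the positive full-rank case, while the general theorem concerns exact statistics.
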